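# Perfect Nand Markov Random Fields, Chordal Graphs, and MAP Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jebara (2009) converts a graphical model into a nand Markov random field with $N$ nodes. His main theorem states that, if this field has a perfect graph, then its linear programming relaxation is integral and gives the maximum a posteriori (MAP) configuration in $O(N^3)$ time. The relaxation can have exponentially many constraints, so the accepted proof of polynomial time uses the Lovász theta function and the ellipsoid method. This article gives a short, self-contained proof that needs neither. Any chordless cycle of length at least four in the model produces an odd hole in the field. Perfection therefore forces the model to be chordal, and ordinary variable elimination solves the linear program in $O(N^2)$ time.

## 1 INTRODUCTION

MAP estimation asks for the most probable joint setting of the variables of a graphical model. The problem is NP-hard (Shimony, 1994), which motivates the search for structure that makes it tractable. Jebara (2009) proposed such a structure by passing to a *nand Markov random field* (NMRF). This is a graph with one node for each setting of each maximal clique, and an edge between any two settings that disagree. Theorem 3 and Corollary 1 of that paper concern the case where this graph is perfect and has $N$ nodes. They state that MAP estimation is then in P, and that a packing linear program (LP) yields the estimate in $O(N^3)$ time.

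The original proof quotes the integrality of the LP from Lovász (1972) and Chvátal (1975), and then treats linear programming as cubic in the number of variables. This leaves out the constraints, which can be exponentially many. Weller and Jebara (2013) note the difficulty and obtain polynomial time from the algorithm of Grötschel et al. (1984) for maximum weight stable sets in perfect graphs. They also quote an $O(N^6)$ bound by semidefinite programming. Written in full, that proof needs the weighted theta function, its exactness on perfect graphs, a semidefinite solver with a precision analysis, and a procedure for extracting a stable set. Ahmadi et al. (2026) recently replaced the solver by walk counting for the unweighted problem, using spectral estimates and a Lyapunov function. Neither route gives the cubic bound.

This article replaces that machinery by one observation: *if the NMRF is perfect, then the graph of the original model is chordal.* The proof writes down an odd hole. The full theorem follows, with $O(N^2)$ in place of $O(N^3)$.

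The hole has precedents. The closest is Lemma 16 of Weller and Jebara (2013), which lifts cycles of a binary pairwise model to chordless cycles of a pruned NMRF. There, the potentials fix the parity of the lifted cycle. Here every setting is present, so the parity can be chosen. The NMRF also appears in quantum foundations as the exclusivity graph of a measurement scenario (de Silva, 2015). Odd holes and cyclic scenarios are well studied in that field (Cabello et al., 2013; Araújo et al., 2013), and the pentagon of Figure 1 is, up to relabeling, one given by Sadiq et al. (2013). The contribution here is the use of such holes to prove Jebara's theorem. The other ingredients are classical. Each is credited and proved below, so the argument relies on no outside result.

Sections 2 and 3 define the model and its NMRF. Section 4 proves that the LP is integral, and Section 5 derives chordality from perfection. Section 6 gives the algorithm and completes the proof. A short discussion marks the limits of the argument.

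## 2 GRAPHICAL MODELS

Let $G$ be a graph on the vertices $1,\dots,n$, and let $C$ be its set of maximal cliques. Vertex $i$ carries a variable $x_i\in\{0,\dots,|x_i|-1\}$. Write $X$ for a setting of all variables and $X_c$ for its restriction to $c$. The model is

$$p(X)=\frac1Z\prod_{c\in C}\psi_c(X_c),\tag{1}$$

where each $\psi_c$ is a table of positive numbers. Rescale the tables so that $f_c=\log\psi_c$ is positive. A MAP estimate is a maximizer of $F(X)=\sum_c f_c(X_c)$. The total number of table entries is

$$N=\sum_{c\in C}\prod_{i\in c}|x_i|.\tag{2}$$

A variable with only one value can be erased from $G$ and from every $c$ without changing any table entry or the NMRF defined below. Assume therefore that all $|x_i|\ge2$, so that $n\le N$ and $|C|\le N$. The only property of $C$ that will be used survives this erasure:

> **(P)** Every member of the family is a clique of the graph, and every clique of the graph is contained in a member.

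Running times count operations on table entries and indices.

## 3 NAND MARKOV RANDOM FIELDS

The NMRF has a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes. There is a node $u=(c,a)$, of weight $f_u=f_c(a)$, for each $c\in C$ and each setting $a$ of the variables in $c$. Two nodes are adjacent exactly when they give different values to some shared variable. With a binary variable $\mathbf x_u$ at each node, the field is

$$\rho(\mathbf X)=\prod_{u\in\mathcal V}e^{f_u\mathbf x_u}\prod_{uv\in\mathcal E}\delta(\mathbf x_u+\mathbf x_v\le1),\tag{3}$$

where $\delta$ is 1 on true statements and 0 on false ones. This is Equation 4 of Jebara (2009).

A set $S$ of nodes is *stable* if it contains no edge. Write $\vec 1_S$ for its indicator vector. The maximizers of $\rho$ are the indicators of the stable sets of largest weight. Each setting $X$ selects the nodes $S(X)=\{(c,X_c):c\in C\}$.

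**Lemma 1** *(Jebara, 2009) The maximizers of $\rho$ are exactly the vectors $\vec 1_{S(X)}$ for which $X$ maximizes $F$.*

**Proof 1** The set $S(X)$ is stable and has weight $F(X)$. Conversely, the nodes of a stable set agree wherever they overlap, so the set is contained in some $S(X)$. As all weights are positive, a stable set of largest weight equals such an $S(X)$. ∎

## 4 PACKING LINEAR PROGRAMS

Write $\vec x(K)$ for the sum of the coordinates of $\vec x\in\mathbb R^N$ over a set $K$ of nodes. The packing LP relaxes Equation 3 to

$$\max\ \vec f^{\,\top}\vec x\quad\text{subject to}\quad \vec x\ge0\ \text{ and }\ \vec x(K)\le1\ \text{ for every clique }K\text{ of }\mathcal G.\tag{4}$$

Its integral feasible points are the indicators of stable sets.

Only maximal cliques are needed in Equation 4, but even these can be too many to list. Let $G$ be the path $1,2,3$, with $x_1,x_3$ binary and $|x_2|=q$, so that $N=4q$. For any set $T$ of values of $x_2$, take the nodes of $\{1,2\}$ with $x_2\in T$ and the nodes of $\{2,3\}$ with $x_2\notin T$. This gives $2^{N/4}$ maximal cliques. Section 6 will solve the LP without listing its constraints.

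A graph is *perfect* if each of its induced subgraphs can be partitioned into as many stable sets as its largest clique has nodes. The next lemma is classical. The proof is Lovász's replication argument, carried out directly on integer vectors.

**Lemma 2** *(Lovász, 1972; Fulkerson, 1972; Chvátal, 1975) If $\mathcal G$ is perfect, every vertex of the polytope in Equation 4 is integral.*

**Proof 2** Let $k\ge0$ be an integer and $\vec w\ge0$ an integer vector with $\vec w(K)\le k$ for all cliques $K$. We show, by induction on $\vec w(\mathcal V)$, that $\vec w$ is a sum of $k$ indicators of stable sets, possibly empty.

If $\vec w$ is a 0/1 vector, apply perfection to its support. Otherwise choose $u$ with $w_u\ge2$. By induction $\vec w-\vec 1_{\{u\}}=\vec 1_{S_1}+\dots+\vec 1_{S_k}$ with each $S_j$ stable, and we may assume $u\in S_1$. Put

$$\vec w\,'=\vec w-\vec 1_{S_1}=\vec 1_{\{u\}}+\vec 1_{S_2}+\dots+\vec 1_{S_k}.$$

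Every clique $K$ has $\vec w\,'(K)\le k-1$, by the first expression if $u\in K$ and by the second if $u\notin K$. By induction $\vec w\,'$ is a sum of $k-1$ indicators of stable sets. Adding $\vec 1_{S_1}$ proves the claim.

A vertex of the polytope is rational, so it equals $\vec w/k$ for some such $\vec w$ and $k\ge1$. It is therefore an average of integral feasible points. Being a vertex, it is one of them. ∎

## 5 PERFECT GRAPHS AND CHORDAL GRAPHS

An *odd hole* is a chordless cycle of odd length at least five. A perfect graph has none, since an odd hole contains no triangle and cannot be split into two stable sets. A graph is *chordal* if it has no chordless cycle of length at least four. The following lemma is the key step.

**Lemma 3** *If $\mathcal G$ has no odd hole, then $G$ is chordal.*

**Proof 3** Suppose that $G$ has a chordless cycle of length $k\ge4$. Name its vertices $1,\dots,k$, with indices read modulo $k$. By (P), some $c_i\in C$ contains $i$ and $i+1$. It contains no third vertex of the cycle, because no three of these vertices form a triangle.

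Let $u_i$ be the node of $c_i$ that sets $x_{i+1}=1$ and all its other variables to 0. Variables off the cycle receive only the value 0 and cause no disagreement. The cycle variable $x_{i+1}$ occurs only in $u_i$, where it is 1, and in $u_{i+1}$, where it is 0. Hence $u_1,\dots,u_k$ is a chordless cycle of $\mathcal G$. If $k$ is odd, it is an odd hole.

If $k$ is even, replace $u_1$ by two other nodes of $c_1$. The node $u'$ sets $x_1=x_2=0$, the node $u''$ sets $x_1=x_2=1$, and both set the rest of $c_1$ to 0. They disagree with each other. Among $u_2,\dots,u_k$, the node $u'$ disagrees only with $u_k$, and $u''$ disagrees only with $u_2$. Hence $u',u'',u_2,\dots,u_k$ is an odd hole. ∎

| node | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|:-:|:-:|:-:|:-:|:-:|
| $u'$ | 0 | 0 | | |
| $u''$ | 1 | 1 | | |
| $u_2$ | | 0 | 1 | |
| $u_3$ | | | 0 | 1 |
| $u_4$ | 1 | | | 0 |

Figure 1: The odd hole produced by a cycle of length four. Two rows disagree exactly when they are cyclically consecutive.

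A vertex is *simplicial* if its neighbors form a clique. The case $K=\emptyset$ of the next lemma says that every nonempty chordal graph has such a vertex.

**Lemma 4** *(Dirac, 1961) Let $H$ be chordal, and let $K$ be a clique of $H$, possibly empty, that omits some vertex. Then $H$ has a simplicial vertex outside $K$.*

**Proof 4** Use induction on the number of vertices. The claim is clear if $H$ is complete. Otherwise choose a vertex $v$ that is not adjacent to all others, taking it in $K$ if possible. In either case $v$ is adjacent to every vertex of $K\setminus\{v\}$.

Delete $v$ and its neighbors, and let $D$ be a connected component of what remains. Then $D$ is disjoint from $K$. Let $B$ be the set of vertices outside $D$ that have a neighbor in $D$. All of them are neighbors of $v$. If two of them were nonadjacent, a shortest path joining them through $D$ would form, with $v$, a chordless cycle of length at least four. So $B$ is a clique.

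The subgraph induced by $D\cup B$ omits $v$, so by induction it has a simplicial vertex in $D$. All neighbors of this vertex in $H$ lie in $D\cup B$, so it is simplicial in $H$. ∎

## 6 MESSAGE PASSING

On a chordal model, the variables can be maximized out one at a time without enlarging any table. This is classical variable elimination (Bertelè & Brioschi, 1972), or equivalently max-product message passing on a junction tree. The *scope* of a table is the set of variables that index it.

---

VARIABLE ELIMINATION:

Input: the tables $f_c$, with scopes $c\in C$.

1. Find a variable $i$ and a table $g$ mentioning $i$ whose scope contains the scope of every table mentioning $i$.
2. Add the other tables mentioning $i$ into $g$, and discard them.
3. Replace $g$ by $\max_{x_i}g$. For each entry of the new table, record a maximizing value of $x_i$.
4. Repeat steps 1–3 until no variable remains.
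5. Assign the variables in reverse order of elimination using the records, and output the result $X^*$.

---

**Lemma 5** *If $G$ is chordal, variable elimination returns a maximizer of $F$ in $O(N^2)$ time.*

**Proof 5** Let $H$ be the subgraph of $G$ induced by the remaining variables. Two statements hold at the start of every round:

- the current scopes satisfy (P) for $H$;
- the current tables sum to the maximum of $F$ over the eliminated variables.

Both hold initially. Step 2 keeps the sum fixed and discards only scopes contained in a surviving scope. After it, $g$ alone mentions $i$. Step 3 therefore maximizes the whole sum over $x_i$ and removes $i$ from the only scope containing it. So both statements are preserved.

Step 1 always succeeds. Indeed, $H$ is chordal and has a simplicial vertex $i$ by Lemma 4. This vertex and its neighbors form a clique. By (P), that clique contains every scope mentioning $i$ and is itself contained in a scope. At termination the tables are constants with sum $\max F$, and step 5 attains this value.

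Scopes only shrink, so every table has at most $N$ entries. The whole run makes at most $|C|$ table additions and $n$ maximizations, each of which is one $O(N)$ pass over a table.[^1] To perform step 1, take for each variable a largest scope containing it, and test whether it includes the other such scopes. Each scope is read a bounded number of times for each of its variables. One round of tests thus costs $O(\sum_c|c|^2)$, which is $O(N)$ because $|c|^2\le2^{|c|+1}$. The total time is $O((n+|C|)N)=O(N^2)$. ∎

[^1]: Step through the settings with a mixed-radix counter, updating the position in the smaller table as digits change. Every radix is at least 2, so the amortized cost per entry is constant.

The main theorem now follows. It contains Theorem 3 and Corollary 1 of Jebara (2009), with no restriction on clique sizes, numbers of values or potentials.

**Theorem 1** *Suppose that the NMRF in Equation 3 has a perfect graph $\mathcal G$. Then the packing LP is integral, and its optimal vertices are exactly the MAP estimates of the NMRF. One such vertex, together with a MAP estimate of the model in Equation 1, can be computed in $O(N^2)$ time. In particular, both MAP problems are in P and take $O(N^3)$ time.*

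**Proof 6** By Lemma 2, the vertices of the LP are the indicators of stable sets, so its optimal vertices are the maximizers of $\rho$. By Lemma 3, $G$ is chordal, and Lemma 5 finds a maximizer $X^*$ of $F$ in $O(N^2)$ time. By Lemma 1, $\vec 1_{S(X^*)}$ maximizes $\rho$ and hence solves the LP.

Every table entry computed is a sum of at most $|C|$ input weights, so rational inputs give numbers of polynomial length. If the input consists of rational tables $\psi_c$, use products in place of sums. ∎

This completes the proof. For use with a general LP solver, the same run also supplies a small LP. It is the usual junction tree relaxation (Wainwright & Jordan, 2008).

**Corollary 1** *If $\mathcal G$ is perfect, the MAP estimates of the NMRF are the optimal vertices of an LP with $N$ nonnegative variables and at most $2N$ equations.*

**Proof 7** Label each table by the clique $c$ it started from. Require each block $\vec x_c=(x_{(c,a)})_a$ to be a probability distribution on the settings of $c$. Whenever step 2 adds table $c$, with current scope $s$, into table $d$, require $\vec x_c$ and $\vec x_d$ to have the same marginal on $s$. This gives at most $|C|+N$ equations. They do not depend on the weights, and every $\vec 1_{S(X)}$ satisfies them.

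Fix a feasible $\vec x$, and sum the expectations of the surviving tables under their own blocks. This quantity starts at $\vec f^{\,\top}\vec x$, is unchanged by step 2, does not decrease in step 3, and ends at $\max F$. Thus $\vec f^{\,\top}\vec x\le\max F$. The argument holds for all real weights, so the feasible region is the convex hull of the vectors $\vec 1_{S(X)}$. Now apply Lemma 1. ∎

## 7 DISCUSSION

The NMRF of Equation 3 contains every setting of every maximal clique, and this makes perfection a strong requirement. The models covered by Jebara's theorem are all chordal, so they were already within reach of the junction tree algorithm.

Two further claims of Jebara (2009) are separate from that theorem and are not claimed here. The first is that convergent message passing on the edges of a perfect NMRF is exact. Foulds et al. (2011) showed that it fails. The second concerns polynomial time for pruned NMRFs. Lemma 2 holds for every perfect graph, so it still gives integrality for these, and for nand graphs that are specified directly. However, pruning can destroy the hole of Lemma 3, and polynomial time for such graphs in general continues to rest on Grötschel et al. (1984). Lemma 3 thus explains why pruning and reparameterization (Weller & Jebara, 2013; Weller, 2015) matter: without some such change, the construction cannot give a perfect graph for any model that is not chordal.
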